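\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Draw}{\operatorname{Draw}}

\title{Exact simulation of multivariate L\'evy-driven Ornstein-Uhlenbeck processes from truncated moments and jump samples}
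\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the $n$-dimensional process $\dd X=-AX\,\dd t+\dd Z$, where $Z$ is a L\'evy process, at a fixed sampling interval. For invertible $A$, we construct an algorithm that samples the transition law exactly for every $Z$, with no condition on the activity, smoothness, nondegeneracy or moments of the L\'evy measure. The algorithm uses exact real arithmetic. It is given a splitting of the L\'evy measure into finite layers, the first two moments of the remainders, and samplers of single jumps. We show that a suitable splitting always exists, but do not count the work of finding it. With each query counted as one operation, the expected cost is bounded uniformly in $Z$. It is polynomial in $n$ when the minimal polynomial of $A$ is fixed, as for $A=\lambda I$. If $A$ is singular, no algorithm with the same input is exact for all $Z$. If $A\ne0$, neither is any algorithm that sees only finitely many values of $Z$. For $A=\lambda I$, $\lambda>0$, and a weak variance alpha-gamma driver with invertible covariance parameter, we also give an explicit representation of the innovation term, which yields a direct exact method.

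\medskip\noindent\emph{Keywords:} L\'evy process, Ornstein-Uhlenbeck process, exact simulation, rejection sampling, small jumps, variance gamma process.

\medskip\noindent\emph{2020 MSC:} Primary: 65C10, 60G51; Secondary: 60E07, 60G10, 65C30.
\end{abstract}

\section{Introduction}

Let $Z$ be a L\'evy process in $\R^n$ and $A$ a real $n\times n$ matrix. The solution of
\begin{equation}\label{sde}
\dd X(t)=-AX(t)\,\dd t+\dd Z(t),\quad t\ge0,
\end{equation}
with $X(0)$ independent of $Z$, is a \emph{L\'evy-driven Ornstein-Uhlenbeck process (LDOUP)} with \emph{background driving L\'evy process (BDLP)} $Z$. Its values at the times $t_j=j\Delta$ form an autoregression whose innovations are iid copies of
\[
Z^*:=\int_0^\Delta e^{-sA}\,\dd Z(s).
\]
This paper asks when $Z^*$ can be simulated exactly, and at what cost.

These processes go back to Sato and Yamazato \cite{SY}. They serve as models of stochastic volatility \cite{BNS} and energy prices \cite{Sab}, and as state vectors of continuous-time ARMA (CARMA) processes \cite{Br}. In these applications, pricing and the assessment of estimators rely on simulation.

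Exact methods have been found one family at a time, usually by splitting $Z^*$ into a familiar variable and a compound Poisson sum. This has been done for inverse Gaussian \cite{ZZ}, gamma \cite{QDZ}, univariate variance gamma \cite{Sab} and tempered stable models \cite{Gr20,GS}. In the last family, a tractable exact method for the univariate infinite variation case is very recent \cite{Gr26}. Lu \cite{Lu} treats the multivariate LDOUP whose stationary law is weak variance alpha-gamma (WVAG). For a general BDLP, and even for the OU-WVAG process, where the BDLP is WVAG, he resorts to an Euler scheme. Other general methods are also approximate. They use numerical Fourier inversion \cite{BM}, truncate a series \cite{Ro}, or replace the small jumps by a Gaussian vector \cite{AR,CR}. Exact methods for univariate laws under analytic conditions on the characteristic function or the L\'evy density are given by Devroye \cite{De} and Chi \cite{Chi}.

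We show that invertibility of $A$ makes all conditions on the L\'evy measure unnecessary. The input is close to that of the Gaussian approximation in \cite{AR,CR}. For a sequence of truncations, which we call a \emph{layering}, we use a sampler of the large jumps and the mean and covariance of what remains. In addition, we use a sampler of a single size-biased small jump. No density or characteristic function is supplied, and $Z^*$ need not have a density.

The method rests on the fact that a jump $x$ at a uniform time $s$ contributes $e^{-sA}x$, which is spread along a curve. Simon \cite{Si} used this effect to characterise absolute continuity of $Z^*$ for invertible $A$. We reveal the large jumps, but reveal their times only up to short intervals. With high probability, the resulting conditional law is smooth and close to Gaussian, uniformly in the L\'evy measure. In a central region, its ratio to the Gaussian density has an unbiased estimator with values in $[1/2,3/2]$. Outside that region, we tilt exponentially and pass to the next truncation. Randomised series for exponentials are standard \cite{BPRF}. A bounded local estimator combined with a recursion for the remaining region also appears in the work of Blanchet, Jin and Liu \cite{BJL} on uniformly elliptic diffusions. Here, there is no ellipticity, and the smoothness has to be extracted from the jumps.

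There are three contributions. Firstly, every L\'evy measure has a layering, and for invertible $A$, a layering allows $Z^*$ to be simulated exactly with an expected number of operations and queries bounded uniformly in $Z$ (Theorem~\ref{main}). Secondly, exactness for all $Z$ is impossible with this input when $A$ is singular. It is also impossible with the input of the Euler scheme unless $A=0$ (Theorem~\ref{neg}). Thirdly, we give an explicit representation of $Z^*$ for the OU-WVAG process with invertible covariance parameter, which was missing in \cite{Lu} (Proposition~\ref{vg}).

Section~\ref{prelim} fixes notation and the cost model. Section~\ref{results} contains the general results and the algorithm. Section~\ref{examples} gives examples and ends with a discussion. The proofs are collected in Section~\ref{proofs}.

\section{Preliminaries}\label{prelim}

Vectors are columns and $|\cdot|$ is the Euclidean norm on $\R^n$ or $\mathbb C^n$. The product $z^\top w$ involves no conjugation. We write $S\preceq S'$ if $S'-S$ is positive semidefinite, $\|\theta\|_S^2:=\theta^\top S\theta$, and $B^+$ for the Moore-Penrose inverse of $B$. The standard normal density is $\varphi$. The \emph{$\theta$-tilt} of a law $\mathcal P$ is the law proportional to $e^{\theta^\top x}\mathcal P(\dd x)$.

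\subsection{L\'evy-Driven Ornstein-Uhlenbeck Processes}

We refer to \cite{Sato} for L\'evy processes. Let $Z$ have Gaussian covariance $\Sigma_Z$, L\'evy measure $\nu$ and characteristic exponent $\Psi_Z$. Replacing $A$ by $\Delta A$ and $Z(t)$ by $Z(\Delta t)$, we assume from now on that $\Delta=1$. Constants depending on $A$ therefore depend on the original sampling interval. Put $F(s):=e^{-sA}$. Then
\begin{equation}\label{ar}
X(j)=e^{-A}X(j-1)+Z^{*(j)},\qquad
\Psi_{Z^*}(\theta)=\int_0^1\Psi_Z(F(s)^\top\theta)\,\dd s,
\end{equation}
where the $Z^{*(j)}$ are iid copies of $Z^*$. The model of \cite{Lu} is the case $A=\lambda I$, up to rescaling of time and of the innovation term.

\subsection{Exact Simulation}

We use the real arithmetic model of \cite{De}. Arithmetic operations, comparisons, integer parts, elementary functions and uniform random numbers each cost one unit. So does each query defined in Section~\ref{laysec}. An algorithm may store finitely many constants depending on $A$. It is \emph{exact} if it halts almost surely and its output has precisely the required law.

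Let $P$ be the minimal polynomial of $A$ and $p$ its degree. Then $F(s)=\sum_{j<p}f_j(s)A^j$ for exponential polynomials $f_j$ determined by $P$. Hence $F$, and integrals of expressions linear or quadratic in $F$, can be evaluated in closed form. Rank, range and semidefiniteness tests, Cholesky factors and Moore-Penrose inverses cost $O(n^3)$.

\section{Exact Simulation for LDOUP}\label{results}

\subsection{Layerings of the L\'evy Measure}\label{laysec}

The small jumps may have very different scales in different directions, so we truncate along ellipsoids. For $x\in\R^n$ and $S\succeq0$, define
\[
Q(x):=\int_0^1F(s)xx^\top F(s)^\top\dd s,\qquad g_S(x):=\tr(S^+Q(x)),
\]
except that $g_S(x):=\infty$ if the range of $Q(x)$ is not contained in that of $S$. When $g_S(x)$ is finite, $Q(x)\preceq g_S(x)S$. Note that $\tr Q(x)$ is a positive definite quadratic form in $x$.

\begin{definition}
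Let $K>0$ and $\kappa\ge1$. A \emph{$(K,\kappa)$-cut} of $\nu$ is a measure $\nu^0\le\nu$ together with a matrix $S\succeq0$ such that:
\begin{enumerate}[(C1)]
\item $g_S\le1$ almost everywhere with respect to $\nu-\nu^0$;
\item $\int Q(x)(1\vee g_S(x))^{-1}\nu^0(\dd x)\succeq KS$, where $1/\infty:=0$;
\item $\nu^0(\R^n)\le\kappa K$.
\end{enumerate}
Put $K_d:=Kd^6$. A \emph{$(K,\kappa)$-layering} of $\nu$ is a sequence $(\nu_d,S_d)_{d\ge1}$ in which $(\nu_d,S_d)$ is a $(K_d,\kappa)$-cut of $\bar\nu_{d-1}$, where $\bar\nu_d:=\nu-\nu_1-\dots-\nu_d$.
\end{definition}

Thus a cut removes a bounded mass of jumps which are well spread in direction, and leaves only jumps inside an ellipsoid. For $n=1$, a layering is given by the inverse tail function of $\nu$. See Section~\ref{explicit} for this and other examples.

\begin{proposition}\label{exist}
For every matrix $A$ and every $K>0$, every L\'evy measure on $\R^n$ has a $(K,2n)$-cut, and hence a $(K,2n)$-layering.
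\end{proposition}

Given a layering, $Z$ is in law the independent sum of its centred Brownian part, compound Poisson processes with L\'evy measures $\nu_1,\dots,\nu_d$, and a L\'evy process $Z_d$ with L\'evy measure $\bar\nu_d$. For $d\ge1$, the jumps of $Z_d$ are bounded by (C1). An algorithm may make the following \emph{queries} at any level $d\ge1$.
\begin{enumerate}[(Q1)]
\item Read $\Sigma_Z$, $S_d$, $\nu_d(\R^n)$, $\E Z_d(1)$ and $\Cov Z_d(1)$.
\item Draw a fresh sample from the law proportional to $\nu_d$.
\item For a chosen $H\succeq0$, draw a fresh sample from the law proportional to $\tr(HQ(x))\,\bar\nu_d(\dd x)$.
\end{enumerate}
Samples are requested only from nonzero measures.

\subsection{Main Results}

\begin{theorem}\label{main}
Let $A$ be invertible and $\kappa\ge1$. There are a number $K\le Cn^8\kappa^5$ and an algorithm with the following property. For every L\'evy process $Z$ in $\R^n$ and every $(K,\kappa)$-layering of its L\'evy measure, the algorithm simulates $Z^*$ exactly from the queries (Q1)--(Q3), with expected cost at most
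\[
C(n\kappa)^c .
\]
Here, $c$ is an absolute constant and $C$ depends only on the minimal polynomial of $A$.
\end{theorem}

By Proposition~\ref{exist}, the choice $\kappa=2n$ covers every BDLP with a single algorithm and a single bound.

\begin{corollary}\label{path}
Let $A$ be invertible, let $\kappa=2n$ and take $K$ from Theorem~\ref{main}. Given $X(0)$ and queries to a $(K,2n)$-layering of $\nu$, the vector $(X(1),\dots,X(m))$ can be simulated exactly with expected cost at most $Cmn^c$, for constants $C,c$ of the same kind.

Suppose further that the eigenvalues of $A$ have positive real parts and $\E\log(1+|Z(1)|)<\infty$. Let $\widetilde Z:=\sum_{j\ge0}e^{-jA}Z^{(j)}$, where the $Z^{(j)}$ are iid copies of $Z$. Given queries to a $(K,2n)$-layering for $\widetilde Z$, the stationary law of $X$ can be simulated exactly with expected cost at most $Cn^c$.
\end{corollary}

The next result shows that invertibility cannot be dropped, and that being able to simulate the BDLP is not enough. It places no restriction on cost.

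\begin{theorem}\label{neg}
\begin{enumerate}[(i)]
\item Let $A$ be singular, $K>0$ and $\kappa\ge2n$. No algorithm using (Q1)--(Q3) simulates $Z^*$ exactly for all $Z$ and all $(K,\kappa)$-layerings.
\item Let $A\ne0$. No algorithm whose only access to $Z$ is to evaluate independent copies of it at adaptively chosen times simulates $Z^*$ exactly for all $Z$.
\end{enumerate}
\end{theorem}

\subsection{The Algorithm}\label{algsec}

Let $A$ be invertible. Lemma~\ref{kernel} below provides constants $L\ge1$ and $\delta\in(0,1]$ depending only on $P$. Set
\begin{gather*}
R:=\sqrt{2\log(8n)},\quad c_1:=\frac{\delta}{2L^2},\quad \ell:=\frac{8(n+4)}{c_1},\quad T:=4LR\sqrt{n\kappa}+\ell,\\
\Lambda:=513n\kappa L^4,\quad K:=(32L^2\Lambda T^3)^2,\quad \beta_d:=\frac{K_d}{16L^2},\quad \rho_d:=\frac{L}{\sqrt{\beta_d}}.
\end{gather*}
Then $K\le Cn^8\kappa^5$, and for all $d\ge1$,
\begin{equation}\label{consts}
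Td\rho_d\le\Lambda(Td)^3\rho_d=\tfrac18,\qquad c_1\beta_d\ge n+4,\qquad K\ge4096n\kappa L^8.
\end{equation}
Put $Z_d^*:=\int_0^1F(s)\,\dd Z_d(s)$. For $d\ge1$, its mean and its covariance $\Gamma_d=\int Q\,\dd\bar\nu_d$ can be computed from (Q1).

Fix a level $d$ and write $S=S_d$. Let $(s,x)\in[0,1]\times\R^n$. If $g_S(x)<\infty$, divide $[0,1]$ into
\[
J(x):=\big\lceil(1\vee g_S(x))^{1/2}\big\rceil
\]
equal intervals, and let $I(s,x)$ be the one containing $s$. Otherwise, let $I(s,x):=\{s\}$. Let $V(s,x)$ be the covariance of $F(U)x$ for $U$ uniform on $I(s,x)$.

For a configuration $(s_i,x_i)_{i\le N}$, write $I_i$ and $V_i$ for these objects. Call the configuration \emph{good} if
\begin{equation}\label{good}
N\le16\kappa K_d\quad\text{and}\quad\sum_iV_i\succeq\beta_dS.
\end{equation}
Suppose it is good and $S\ne0$. Then $\Omega:=\sum_iV_i+\Gamma_d$ has the same range as $S$, of dimension $k\ge1$, say. Write $\Omega=BB^\top$ with $B\in\R^{n\times k}$. Let $U_i$ be uniform on $I_i$, independently of each other and of $Z_d^*$. Define $y_0\in\R^n$ and the random vector $Y\in\R^k$ by
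\begin{equation}\label{Y}
\sum_iF(U_i)x_i+Z_d^*=y_0+BY,\qquad\E Y=0.
\end{equation}
The covariance of $Y$ is the identity. Put $r(y):=\log\E e^{y^\top Y}-|y|^2/2$.

\begin{proposition}\label{est}
For every good configuration with $S\ne0$, the vector $Y$ has a continuous density $h\varphi$. For $y\in\R^k$ with $|y|\le Td-\ell$, one can generate random variables
\[
\widehat h(y)\in[\tfrac12,\tfrac32],\qquad\widehat E_\pm(y)\in[\tfrac34,\tfrac54]
\]
with means $h(y)$ and $e^{\pm r(y)}$. The expected cost is at most $C(n\kappa d)^c$, where $c$ is absolute and $C$ depends only on $P$.
\end{proposition}

For each of the $2k$ signed basis vectors $\be$ of $\R^k$, let $D_\be$ be the set of $u$ with $\be^\top u=\max_j|u_j|>R$, breaking ties in a fixed order. These sets partition the complement of $[-R,R]^k$.

The following procedure $\Draw(d,\theta)$ returns a point and a weight. It is designed to give a weighted sample from the $\theta$-tilt of the law of $Z^*_{d-1}$. All estimators use fresh randomness.
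\begin{enumerate}[1.]
\item Generate a Poisson configuration $(s_i,x_i)_{i\le N}$ on $[0,1]\times\R^n$ with intensity $\exp(\theta^\top F(s)x)\,\dd s\,\nu_d(\dd x)$.
\item If $S_d=0$, return $(\sum_iF(s_i)x_i+\E Z_d^*,\,1)$.
\item If the configuration is not good, obtain $(\xi,w)$ from $\Draw(d+1,\theta)$ and return $(\sum_iF(s_i)x_i+\xi,\,w)$. Otherwise, put $\vartheta:=B^\top\theta$ and toss a fair coin.
\item On heads, draw $y\sim N(\vartheta,I_k)$. Return $y_0+By$, with weight $2\widehat h(y)\widehat E_-(\vartheta)$ if $y-\vartheta\in[-R,R]^k$ and weight $0$ otherwise.
\item On tails, choose $\be$ uniformly and put $\theta':=\theta+R(B^+)^\top\be$. Redraw each $s_i$ on $I_i$ with density proportional to $\exp(\theta'^\top F(s)x_i)$. Obtain $(\xi,w)$ from $\Draw(d+1,\theta')$. Put $\xi':=\sum_iF(s_i)x_i+\xi$ and $u:=B^+(\xi'-y_0)-\vartheta$. Return $\xi'$ with weight
\[
4k\,w\,\mathbf 1_{D_\be}(u)\exp(R^2/2-R\be^\top u)\,\widehat E_+(\vartheta+R\be)\,\widehat E_-(\vartheta).
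\]
\end{enumerate}
The algorithm of Theorem~\ref{main} calls $\Draw(1,0)$ repeatedly, and accepts a point of weight $w$ with probability $w/4$. To the first accepted point it adds an independent $N(0,\int_0^1F\Sigma_ZF^\top\dd s)$ vector.

\section{Examples}\label{examples}

\subsection{Explicit Layerings}\label{explicit}

\begin{proposition}\label{ex}
Let $K>0$.
\begin{enumerate}[(i)]
\item Suppose $\nu$ is carried by the line spanned by a unit vector $x_0$. Let $\nu_d$ consist of the largest jumps of $\bar\nu_{d-1}$ up to total mass $nK_d$, splitting atoms if necessary, and let $a_d>0$ be the jump size at which this mass is reached. If less mass remains, take all of it and put $a_d:=0$. With $S_d:=na_d^2Q(x_0)$, this is a $(K,n)$-layering.
\item Suppose that, away from the origin, $\nu$ is the image of $\dd v\,\pi(\dd\omega)$ under $(v,\omega)\mapsto\varrho(v)\omega$. Here, $\varrho\ge0$ is nonincreasing on $(0,\infty)$ and $\pi$ is a probability law with bounded support. Let $\bar Q:=\int Q\,\dd\pi$, and let $\kappa\ge1$ satisfy $g_{\bar Q}\le\kappa$ $\pi$-almost everywhere. Put $v_d:=\kappa(K_1+\dots+K_d)$, and let $\nu_d$ be the part of $\nu$ coming from $v\in(v_{d-1},v_d]$. With $S_d:=\kappa\varrho(v_d)^2\bar Q$, this is a $(K,\kappa)$-layering.
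\end{enumerate}
\end{proposition}

\begin{remark}
Part (i) applies to all univariate LDOUPs and to the state vectors of univariate CARMA processes. Part (ii) is the setting of LePage-type series \cite{Ro}. There, (Q3) draws $v$ with density proportional to $\varrho^2$ on $(v_d,\infty)$, and independently draws $\omega$ from $\pi$ reweighted by $\tr(HQ(\omega))$. Since $Q(\omega)\preceq\kappa\bar Q$, rejection needs $\kappa$ samples from $\pi$ on average.

For an $\alpha$-stable BDLP, $\varrho(v)$ is a multiple of $v^{-1/\alpha}$ and $\pi$ is the normalised spectral measure. All queries then reduce to elementary operations, samples from $\pi$ and the first two moments of $\pi$. The cost bound is uniform in $\alpha\in(0,2)$.\qed
\end{remark}

\subsection{OU-WVAG Process}

A WVAG process is a drift plus independent variance gamma processes, one in $\R^n$ and one on each axis \cite{BLM}. If its covariance parameter is invertible, so are those of the summands (see \cite[Sections 3 and 6]{Lu}). As $Z^*$ is linear in $Z$, it suffices to treat one summand.

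\begin{proposition}\label{vg}
Let $A=\lambda I$ with $\lambda>0$. Let $Z$ be a Brownian motion with drift $\mu$ and invertible covariance $\Sigma$, time-changed by an independent gamma subordinator with shape $a$ and rate $b$. Put
\[
\gamma_j:=\frac{e^{j\lambda}-1}{j\lambda},\qquad\chi:=\mu^\top\Sigma^{-1}\mu,\qquad b^*:=b\gamma_2+\tfrac12\chi(\gamma_2-\gamma_1^2).
\]
Then
\[
Z^*\overset{D}{=}\gamma_1\mu G+\sqrt G\,W+\sum_{l=1}^NJ_l,
\]
where $G$ is gamma with shape $a$ and rate $b^*$, $W\sim N(0,\Sigma)$, $N$ is Poisson with mean $a(\log(b^*/b)-\lambda)$, the $J_l$ are iid, and all are independent. The law of $J_l$ is given by \eqref{gap}, and can be sampled by rejection from gamma and normal variables in finite expected time.
\end{proposition}

This exact method for the OU-WVAG process needs no layering and allows arbitrary skewness.

\subsection{Discussion}

Theorems~\ref{main} and \ref{neg} show that, in the query model above, exact simulation for all BDLPs is possible if and only if $A$ is invertible. Theorem~\ref{main} is a complexity result, and its constants are too large for the algorithm to be run as written. Also, Proposition~\ref{exist} is not constructive. Outside explicit cases such as those above, finding a layering and evaluating its truncated moments are separate tasks, whose cost we have not bounded.

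\section{Proofs}\label{proofs}

\subsection{Useful Lemmas}

Let $\mathcal E$ be the space of real solutions of $P(-D)f=0$ on $[0,1]$, where $D$ denotes differentiation. It contains every function $s\mapsto\xi^\top F(s)x$. For an interval $I$, let $\E_I$ and $\Var_I$ refer to the uniform law on $I$. Let $\|\cdot\|_2$ be the norm of $L^2[0,1]$. Invertibility of $A$ enters only through the next lemma.

\begin{lemma}\label{kernel}
If $P(0)\ne0$, there are $L\ge1$ and $\delta\in(0,1]$, depending only on $P$, such that for all $f,g\in\mathcal E$:
\begin{enumerate}[(a)]
\item $\sup|f|\le L\|f\|_2$ and $\sup|f'|\le L\|f\|_2$;
\item for every $J\ge1$, the average of $\Var_If$ over the $J$ equal subintervals $I$ of $[0,1]$ is at least $\|f\|_2^2/(LJ)^2$;
\item if $g$ oscillates by at most $1$ on an interval $I\subseteq[0,1]$, then
\[
|\E_Ie^{g+\ii f}|\le(1+\Var_If)^{-\delta}\,\E_Ie^g.
\]
\end{enumerate}
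\end{lemma}

\begin{proof}
In this proof, $c,C>0$ depend only on $P$. Part (a) holds because $\mathcal E$ is finite-dimensional.

For $h\in(0,1]$, put $P_h(z):=h^pP(-z/h)$, and put $P_0(z):=(-z)^p$. Let $\mathcal K$ be the set of real functions $u$ on $[0,1]$ with $\int u=0$, $\int u^2=1$ and $P_h(D)u'=0$ for some $h\in[0,1]$. Solutions of this equation depend continuously, in $C^{p+1}[0,1]$, on $h$ and the initial data. Their $L^2$ norm is bounded below over $h\in[0,1]$ and initial data of norm one. So the members of $\mathcal K$ have bounded initial data, and $\mathcal K$ is compact in $C^{p+1}[0,1]$.

Since $P(0)\ne0$, a nonzero $f\in\mathcal E$ is a nonconstant analytic function. For $I=[a,a+h]$ with $h>0$, it follows that
\begin{equation}\label{rescale}
f(a+h\,\cdot)=\E_If+(\Var_If)^{1/2}u\quad\text{for some }u\in\mathcal K.
\end{equation}
Hence $h^2\E_I(f')^2\le C\Var_If$. Averaging over the intervals gives (b), because $\|f'\|_2$ is a norm on $\mathcal E$.

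For (c), apply \eqref{rescale} to $f$ and $g$. It suffices to show that
\[
\Theta:=\Big|\int_0^1e^{\ii\sigma u(s)}\omega(s)\,\dd s\Big|\le(1+\sigma^2)^{-\delta}
\]
for $\sigma\ge0$, $u\in\mathcal K$ and probability densities $\omega$ with $e^{-1}\le\omega\le e$ and $|\omega'|\le C$.

The function $u'$ is a nonzero solution of a linear equation of order $p$, so $u',\dots,u^{(p)}$ have no common zero. By compactness, $[0,1]$ splits into at most $C$ intervals, on each of which $|u^{(j)}|\ge c$ for some $1\le j\le p$. For $j\ge2$, van der Corput's lemma \cite[Chapter VIII, Section 1.2]{St} bounds the integral over such an interval by $C\sigma^{-1/j}(\sup|\omega|+\int|\omega'|)$. For $j=1$, integration by parts gives the same bound, since $u''$ is bounded. Thus $\Theta\le C\sigma^{-1/p}$ for $\sigma\ge1$. So $\Theta\le(1+\sigma^2)^{-1/(4p)}$ for $\sigma\ge\sigma_1$, where $\sigma_1$ depends only on $P$.

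For $\sigma\le\sigma_1$, we use
\[
1-\Theta^2\ge e^{-2}\int_0^1\!\!\int_0^1\big[1-\cos\big(\sigma(u(s)-u(t))\big)\big]\,\dd s\,\dd t.
\]
The double integral divided by $\sigma^2$ extends to a continuous positive function on $[0,\sigma_1]\times\mathcal K$, equal to $1$ at $\sigma=0$. Hence $\Theta\le e^{-c\sigma^2}\le(1+\sigma^2)^{-c}$.
\end{proof}

The following lemma is a bounded variant of the Poisson estimator in \cite{BPRF}. From now on, $\mathcal G$ denotes an independent random integer with $\PP(\mathcal G=j)=2^{1-j}$, $j\ge2$. Its mean is $3$.

\begin{lemma}\label{exp}
Let $\xi$ be a complex random variable with $|\xi|\le b$, where $b$ is known. From iid copies of $\xi$, one can construct $\widehat E$ with mean $e^{\E\xi}$ such that:
\begin{enumerate}[(i)]
\item if $b\le1$, then $|\widehat E-1|\le2b$, three copies are used on average, and $\widehat E$ is real when $\xi$ is;
\item if $b>1$ and $\Rea\xi\le0$, then $|\widehat E|\le5$ and $3\lceil b^2\rceil$ copies are used on average.
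\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take $\widehat E:=1+\xi_1+2^{\mathcal G-1}\xi_1\cdots\xi_{\mathcal G}/\mathcal G!$. Its mean is the exponential series, and the last term has modulus at most $b^2$. If also $\Rea\xi\le0$, then $|\widehat E|\le\sqrt{1+b^2}+b^2\le\exp(3b^2/2)$. For (ii), multiply $J=\lceil b^2\rceil$ independent estimators of this form for $\xi/J$. The product has modulus at most $e^{3/2}<5$.
\end{proof}

\begin{lemma}\label{curve}
In the notation of Section~\ref{algsec}, if $g_S(x)<\infty$ and $\xi\in\R^n$, then
\begin{equation}\label{sup}
|\xi^\top F(s)x|\vee|\xi^\top F'(s)x|\le LJ(x)\|\xi\|_S,\quad s\in[0,1].
\end{equation}
Moreover, for all $x$,
\begin{equation}\label{V}
V(s,x)\preceq L^2S,\qquad\int_0^1V(s,x)\,\dd s\succeq\frac{Q(x)}{4L^2(1\vee g_S(x))}.
\end{equation}
\end{lemma}

\begin{proof}
For $f=\xi^\top F(\cdot)x$, we have $\|f\|_2^2=\xi^\top Q(x)\xi\le J(x)^2\|\xi\|_S^2$. So \eqref{sup} follows from Lemma~\ref{kernel}(a). It shows that $f$ oscillates by at most $L\|\xi\|_S$ on $I(s,x)$, which gives the first part of \eqref{V}. The second follows from Lemma~\ref{kernel}(b) and $J(x)^2\le4(1\vee g_S(x))$. If $g_S(x)=\infty$, then \eqref{V} is trivial.
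\end{proof}

\subsection{Proofs for Section~\ref{results}}

\begin{proof}[Proof of Proposition~\ref{exist}]
We solve a truncated and regularised form of Tyler's equation for a scatter matrix \cite{Ty}. Let $\psi:[0,\infty)\to[0,1]$ be continuous, zero on $[0,1/2]$ and one on $[1,\infty)$. For positive definite $S$, put $w_S:=\psi\circ g_S$. Then
\[
\Phi(S):=\int\frac{w_SQ}{g_S}\,\dd\nu\preceq2\int\frac{w_SQ}{1\vee g_S}\,\dd\nu.
\]
If $S\preceq bI$, then $\tr Q/(1\vee g_S)\le b\wedge\tr Q$. The $\nu$-integral of this bound is finite, and is $o(b)$ as $b\to\infty$. Fix $b$ with $1+2\int(b\wedge\tr Q)\,\dd\nu\le2Kb$.

For $\varepsilon\in(0,1]$, the map $S\mapsto(\varepsilon I+\Phi(S))/(2K)$ sends the compact convex set $\{\varepsilon I/(2K)\preceq S\preceq bI\}$ continuously into itself. Brouwer's theorem gives $S_\varepsilon$ with
\[
2KS_\varepsilon=\varepsilon I+\Phi(S_\varepsilon).
\]
Multiplying by $S_\varepsilon^{-1}$ and taking traces yields $\int w_{S_\varepsilon}\,\dd\nu\le2nK$. Along a sequence $\varepsilon\to0$, we have $S_\varepsilon\to S\succeq0$ and $w_{S_\varepsilon}\to w$ weak-star in $L^\infty(\nu)$, with $0\le w\le1$. Put $\nu^0:=w\nu$. Testing against the sets $\{|x|>a\}$, $a>0$, gives (C3).

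For each $\tau>0$, eventually $S_\varepsilon\preceq S+\tau I$, and so $g_{S_\varepsilon}\ge g_{S+\tau I}$. Also $g_{S+\tau I}\uparrow g_S$ as $\tau\downarrow0$. Therefore $w_{S_\varepsilon}\to1$ pointwise on $\{g_S>1\}$, which gives (C1). Finally, for small $\varepsilon$ in the sequence,
\[
2KS_\varepsilon\preceq\varepsilon I+2\int\frac{w_{S_\varepsilon}Q}{1\vee g_{S+\tau I}}\,\dd\nu.
\]
Let $\varepsilon\to0$ using weak-star convergence, and then $\tau\downarrow0$ using dominated convergence. This gives (C2). A layering is obtained by applying the result to the successive remainders.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{est}]
Write $\rho=\rho_d$ and $\beta=\beta_d$. For a matrix $H$, put $\widetilde H:=B^+H(B^+)^\top$. Then
\begin{equation}\label{norm}
\sum_i\widetilde V_i+\widetilde\Gamma_d=I_k,\qquad\beta\widetilde S\preceq\sum_i\widetilde V_i\preceq I_k,
\end{equation}
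where $I_k$ is the identity matrix. Let $j_x(s):=B^+F(s)x$. Let $\zeta_i$ be the restriction of $j_{x_i}$ to the interval $I_i$, reparametrised affinely by $[0,1]$ and centred to have integral zero. By \eqref{sup} and (C1), for $\eta\in\R^k$ and $\bar\nu_d$-almost all $x$,
\begin{equation}\label{small}
|\eta^\top\zeta_i|,\ |\eta^\top\zeta_i'|,\ |\eta^\top j_x|\ \le L\|\eta\|_{\widetilde S}\le\rho|\eta|.
\end{equation}
By \eqref{good}, $N\rho^2\le256\kappa L^4$, so
\begin{equation}\label{Lam}
2N\rho^2+nL^2\le\Lambda.
\end{equation}

Put $q(x):=\int_0^1|j_x|^2\dd s$ and $\sigma:=\int q\,\dd\bar\nu_d=\tr\widetilde\Gamma_d\le n$. Lemma~\ref{kernel}(a), applied to each coordinate, gives
\begin{equation}\label{q}
|j_x|^2\vee|j_x'|^2\le L^2q(x).
\end{equation}
Query (Q3) with $H=(B^+)^\top B^+$ supplies a sample $\mathsf x$ from $q\bar\nu_d/\sigma$. If $\sigma=0$, all terms involving $\mathsf x$ below are taken to be zero.

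Let $e_2(w):=e^w-1-w$ and $e_3(w):=e_2(w)-w^2/2$. Then $|e_j(w)|\le|w|^j$ for $|w|\le1$ and $j=2,3$. Since $Z_d$ has bounded jumps, the L\'evy-Khintchine formula extends to all $z\in\mathbb C^k$ \cite[Theorem 25.17]{Sato}, and gives
\begin{equation}\label{mgf}
M(z):=\E e^{z^\top Y}=\Big(\prod_i\int_0^1e^{z^\top\zeta_i}\dd s\Big)\exp\Big(\int\!\!\int_0^1e_2(z^\top j_x)\,\dd s\,\bar\nu_d(\dd x)\Big).
\end{equation}

\emph{Step 1: small arguments.} Let $|z|\le Td$, so that $|z|\rho\le1/8$. Put $u_i:=\int_0^1e_2(z^\top\zeta_i)\,\dd s$. By \eqref{norm} and \eqref{mgf}, $M(z)=\exp(z^\top z/2+r(z))$, where
\[
r(z)=\sum_i\Big(\int_0^1e_3(z^\top\zeta_i)\,\dd s+\log(1+u_i)-u_i\Big)+\int\!\!\int_0^1e_3(z^\top j_x)\,\dd s\,\bar\nu_d(\dd x).
\]
Let $U^{(0)},U^{(1)},\dots$ be independent and uniform on $[0,1]$. Expanding the logarithm shows that
\begin{align*}
\widehat r(z):={}&\sum_i\Big(e_3(z^\top\zeta_i(U^{(0)}))+\frac{(-2)^{\mathcal G-1}}{\mathcal G}\prod_{l=1}^{\mathcal G}e_2(z^\top\zeta_i(U^{(l)}))\Big)\\
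&+\frac{\sigma}{q(\mathsf x)}\,e_3(z^\top j_{\mathsf x}(U^{(0)}))
\end{align*}
has mean $r(z)$. Each summand in the first line has modulus at most $2(|z|\rho)^3$. The second line has modulus at most $nL^2|z|^3\rho$, by \eqref{small} and \eqref{q}. Hence $|\widehat r(z)|\le\Lambda|z|^3\rho\le1/8$, by \eqref{Lam} and \eqref{consts}. Lemma~\ref{exp}(i) now gives unbiased estimators $\widehat E_\pm(z)$ of $e^{\pm r(z)}$ which lie within $1/4$ of $1$ and are real for real $z$.

\emph{Step 2: large frequencies.} Let $z=y+\ii\eta$ with $|y|\le Td$ and $\eta\ne0$, and put $k_*:=k+4$. We construct an unbiased estimator $\widehat M(z)$ of $e^{-|y|^2/2}M(z)$ such that, almost surely,
\begin{equation}\label{envelope}
|\widehat M(z)|\le5e^4\big(1+c_1|\eta|^2/k_*\big)^{-k_*}.
\end{equation}
For a function $f$ on $[0,1]$, let $\mathcal A_Jf:=J^{-1}\sum_{l=0}^{J-1}f((l+U)/J)$, with a fresh uniform $U$. It has mean $\int_0^1f$, and differs from this mean by at most $\sup|f'|/J$. Put
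\[
t:=1+L^2\|\eta\|_{\widetilde S}^2>1,\qquad v_i:=\eta^\top\widetilde V_i\eta\le(t-1)\wedge|\eta|^2.
\]

Consider first the product in \eqref{mgf}. Put $m_i:=\int_0^1e^{y^\top\zeta_i}\dd s$. Jensen's inequality and Taylor's formula give
\[
1\le m_i\le\exp\big(\tfrac12y^\top\widetilde V_iy+|y|^3\rho^3\big).
\]
By Lemma~\ref{kernel}(c), $|\int_0^1e^{z^\top\zeta_i}\dd s|\le m_i(1+v_i)^{-\delta}$. Let $\widehat\phi_i:=\mathcal A_Je^{z^\top\zeta_i}$ with $J=\lceil2N(1+|z|)^3\rceil$. The derivative of $e^{z^\top\zeta_i}$ has modulus at most $2|z|$, so the error of $\widehat\phi_i$ is at most $N^{-1}(1+|\eta|^2)^{-1}$. Thus $|\widehat\phi_i|\le(1+1/N)m_i(1+v_i)^{-\delta}$. As $N|y|^3\rho^3\le1$,
\begin{equation}\label{first}
\prod_i|\widehat\phi_i|\,e^{-y^\top\widetilde V_iy/2}\le e^2\prod_i(1+v_i)^{-\delta}.
\end{equation}

For the exponential in \eqref{mgf}, we use the known covariance as a control variate. Define
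\[
f_x:=e_2(z^\top j_x)-\tfrac12(y^\top j_x)^2+\frac{c_1}{t}(\eta^\top j_x)^2,
\]
so that
\[
\Rea f_x=\Rea e^{z^\top j_x}-e^{y^\top j_x}+e_3(y^\top j_x)+\frac{c_1}t(\eta^\top j_x)^2.
\]
Let $v:=\Var_{[0,1]}(\eta^\top j_x)$. Then $L^{-2}\|\eta^\top j_x\|_2^2\le v\le t-1$, by Lemma~\ref{kernel}(b) and \eqref{small}. We have $e^{y^\top j_x}\ge1/2$ and $1-(1+v)^{-\delta}\ge\delta v/(1+v)$. So Lemma~\ref{kernel}(c) gives
\[
\int_0^1\big(\Rea e^{z^\top j_x}-e^{y^\top j_x}\big)\dd s\le-\frac{\delta v}{2(1+v)}\le-\frac{c_1}t\|\eta^\top j_x\|_2^2.
\]
Therefore $\Rea\int_0^1f_x\,\dd s\le|y|^3\rho\,q(x)\le q(x)/n$.

For $\Rea w\le1/8$, we have $|e_2(w)|\le|w|^2$ and $|e^w-1|\le2|w|$. With \eqref{q}, this gives $|f_x|\le2L^2|z|^2q(x)$ and $|f_x'|\le4L^2|z|^2q(x)$. Taking now $J=\lceil4nL^2|z|^2\rceil$, the variable
\[
\xi:=\frac{\sigma}{q(\mathsf x)}\mathcal A_Jf_{\mathsf x}-2
\]
satisfies $\Rea\xi\le0$ and $|\xi|\le2+2nL^2|z|^2$. Let $\widehat E$ be the estimator of $e^{\E\xi}$ from Lemma~\ref{exp}(ii), and set
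\[
\widehat M(z):=e^2\,\widehat E\,\exp\big(-c_1\eta^\top\widetilde\Gamma_d\eta/t\big)\prod_i\widehat\phi_i\,e^{-y^\top\widetilde V_iy/2}.
\]
By independence, \eqref{norm} and \eqref{mgf}, it has the required mean. Its expected cost is at most $C(n\kappa d)^c(1+|z|)^6$.

Since $0\le v_i\le t-1$, we have both $\log(1+v_i)\ge v_i\log t/(t-1)$ and $\log(1+v_i)\ge v_i/t$. Also $\sum_iv_i\ge\beta(t-1)/L^2$ by \eqref{norm}. Averaging the two lower bounds gives
\[
\delta\sum_i\log(1+v_i)\ge c_1\beta\log t+\frac{c_1}t\sum_iv_i.
\]
Together with \eqref{first}, \eqref{norm} and $c_1\beta\ge k_*$, this yields
\[
|\widehat M(z)|\le5e^4\,t^{-k_*}e^{-c_1|\eta|^2/t}.
\]
Now \eqref{envelope} follows from $te^{a/t}\ge1+a$, with $a=c_1|\eta|^2/k_*$.

\emph{Step 3: Fourier inversion.} The function $\eta\mapsto M(y+\ii\eta)$ is the Fourier transform of $e^{y^\top w}\PP(Y\in\dd w)$, and it is integrable by \eqref{envelope}. The case $y=0$ shows that $Y$ has a continuous density $h\varphi$. Let $|y|\le Td-\ell$. Inversion at $w=y$ gives
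\[
h(y)=(2\pi)^{-k/2}\int e^{-|y|^2/2-\ii\eta^\top y}M(y+\ii\eta)\,\dd\eta.
\]
By Step 1, and with $z=y+\ii\eta$, this equals
\begin{align*}
1&+\int_{|\eta|\le\ell}(e^{r(z)}-1)\varphi(\eta)\,\dd\eta\\
&+(2\pi)^{-k/2}\int_{|\eta|>\ell}\big(e^{-|y|^2/2-\ii\eta^\top y}M(z)-e^{-|\eta|^2/2}\big)\dd\eta.
\end{align*}
Estimate the first integral by drawing $\eta$ with density $\varphi$ and taking $\widehat E_+(z)-1$ if $|\eta|\le\ell$, and $0$ otherwise. This has modulus at most $1/4$.

For the last term, draw $\eta$ with density $a_0^{-1}|\eta|^{-2k_*}$ on $\{|\eta|>\ell\}$, that is, with uniform direction and Pareto radius. The unit sphere in $\R^k$ has area at most $(2\pi)^{k/2}$, so $(2\pi)^{-k/2}a_0\le\ell^{-k-8}$. Use the unbiased estimator
\[
(2\pi)^{-k/2}a_0|\eta|^{2k_*}\big(e^{-\ii\eta^\top y}\widehat M(z)-e^{-|\eta|^2/2}\big).
\]
We have $e^{-|\eta|^2/2}\le(1+c_1|\eta|^2/k_*)^{-k_*}$ and $k_*/c_1\le\ell/8$. So by \eqref{envelope}, its modulus is at most
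\[
(5e^4+1)(\ell/8)^{k+4}\ell^{-k-8}\le274\cdot8^{-5}<\tfrac14.
\]
Let $\widehat h(y)$ be $1$ plus the real parts of the two estimators. The cost bound follows because $\E|\eta|^6\le3\ell^6$ under the Pareto law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Step 1: the tilts stay small.} Put $G_d:=\Gamma_d+\beta_dS_d$. For $d\ge2$, (C2) gives $K_dS_d\preceq\int Q\,\dd\nu_d=\Gamma_{d-1}-\Gamma_d$. Hence
\begin{equation}\label{mono}
G_d\preceq\Gamma_d+K_dS_d\preceq\Gamma_{d-1}\preceq G_{d-1}.
\end{equation}
For a good configuration, $G_d\preceq\Omega$, and $\|\theta'-\theta\|_\Omega=R$. The first call has $\theta=0$. By induction, every call $\Draw(d,\theta)$ with $d\ge2$ satisfies
\[
\|\theta\|_{G_{d-1}}\le(d-1)R.
\]

This has two consequences. Firstly, by (C1) and \eqref{sup} at level $d-1$, for $\nu_d$-almost all $x$,
\[
|\theta^\top F(s)x|\le L\|\theta\|_{S_{d-1}}\le\rho_{d-1}(d-1)R\le\tfrac18.
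\]
So the intensity in line 1 lies between $1/2$ and $2$ times $\dd s\,\nu_d(\dd x)$. The configuration can be generated by thinning, using at most $2\kappa K_d$ queries (Q2) on average. Secondly, for a good configuration, \eqref{good}, \eqref{V} and \eqref{mono} give $\Omega\preceq16\kappa L^2\Gamma_{d-1}$. Thus
\[
|\vartheta|=\|\theta\|_\Omega\le4L\sqrt\kappa\,(d-1)R.
\]
Both conclusions are trivial for $d=1$.

Every estimator in lines 4 and 5 is therefore evaluated at a point of norm at most $|\vartheta|+R\sqrt n\le Td-\ell$, as Proposition~\ref{est} requires. Since $B^\top\theta'=\vartheta+R\be$, the density in line 5 is, after reparametrisation, proportional to $\exp((\vartheta+R\be)^\top\zeta_i)$. The exponent has modulus at most $1/8$, so rejection from the uniform law needs fewer than two trials on average.

\emph{Step 2: configurations are usually good.} Let $S_d\ne0$, and condition on everything before the call. By Markov's inequality, $\PP(N>16\kappa K_d)\le1/8$. By \eqref{V} and (C2),
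\[
\E\sum_iV_i\succeq\frac{K_d}{8L^2}S_d=2\beta_dS_d.
\]
Use coordinates on the range of $S_d$ in which $S_d$ is the identity. By \eqref{V}, each $V_i$ has squared Frobenius norm at most $nL^4$. The variance formula for Poisson sums and Chebyshev's inequality give
\[
\PP\Big(\Big\|\sum_iV_i-\E\sum_iV_i\Big\|_{\mathrm F}>\beta_d\Big)\le\frac{2\kappa K_dnL^4}{\beta_d^2}=\frac{512n\kappa L^8}{K_d}\le\frac18.
\]
So the configuration is good with probability at least $3/4$, and a call makes a further call with conditional probability at most $5/8$. Level $d$ is thus reached with probability at most $(5/8)^{d-1}$. In particular, $\Draw(1,0)$ halts almost surely.

\emph{Step 3: the weights lie in $[0,4]$.} The weight in line 4 is nonnegative and at most $2\cdot\frac32\cdot\frac54<4$. On $D_\be$, the exponential in line 5 is at most $e^{-R^2/2}=1/(8n)$. So line 5 multiplies $w$ by a nonnegative factor which is at most $(4k/8n)(5/4)^2<1$.

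\emph{Step 4: exactness.} Call $\Draw(d,\theta)$ \emph{correct} if its output $(\xi,w)$ satisfies
\[
\E[wf(\xi)]=\frac{\E[f(Z_{d-1}^*)\exp(\theta^\top Z^*_{d-1})]}{\E\exp(\theta^\top Z^*_{d-1})}
\]
for all bounded measurable $f$. We show that correctness at level $d+1$ implies correctness at level $d$.

Tilting preserves independent sums. So the $\theta$-tilt of $Z_{d-1}^*$ is the law of $\sum_iF(s_i)x_i$ from line 1 plus an independent sample from the $\theta$-tilt of $Z_d^*$. If $S_d=0$, then $\bar\nu_d=0$ by (C1), so $Z_d^*$ is constant and line 2 is correct. Line 3 gives the correct contribution from configurations that are not good.

Now condition on $N$ and $(x_i,I_i)_{i\le N}$, which determine whether the configuration is good, and suppose that it is. The $s_i$ are then independent, with densities proportional to $\exp(\theta^\top F(s)x_i)$ on $I_i$. By \eqref{Y}, the conditional target is the law of $y_0+BY$ under the $\vartheta$-tilt $\mathcal P_\vartheta$ of $Y$. The density of $\mathcal P_\vartheta$ is
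\[
\varphi(y-\vartheta)\,h(y)\,e^{-r(\vartheta)}.
\]
Line 4 is chosen with probability $1/2$, so it contributes exactly the restriction of $\mathcal P_\vartheta$ to $\vartheta+[-R,R]^k$. Next, with $u=y-\vartheta$,
\[
\frac{\dd\mathcal P_\vartheta}{\dd\mathcal P_{\vartheta+R\be}}(y)=\exp\big(R^2/2-R\be^\top u+r(\vartheta+R\be)-r(\vartheta)\big).
\]
In line 5, each $\be$ is chosen with overall probability $1/(4k)$, and $(\vartheta+u,w)$ is a weighted sample from $\mathcal P_{\vartheta+R\be}$. So this choice contributes exactly the restriction of $\mathcal P_\vartheta$ to $\vartheta+D_\be$. The contributions add up to $\mathcal P_\vartheta$, which proves the implication.

For $d_0\ge2$, modify the procedure so that a call at level $d_0$ returns an exact sample from its target with weight $1$. By backward induction, the modified $\Draw(1,0)$ is correct. Its weights also lie in $[0,4]$, and it agrees with the original unless level $d_0$ is reached. The two values of $\E[wf(\xi)]$ therefore differ by at most $8\sup|f|\,(5/8)^{d_0-1}$. Letting $d_0\to\infty$ shows that $\Draw(1,0)$ is correct.

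Each trial is consequently accepted with probability $1/4$, and an accepted point has the law of $Z_0^*$. Adding the Gaussian vector gives the law of $Z^*$.

\emph{Step 5: cost.} By Step 1 and Proposition~\ref{est}, the expected work at level $d$, given that it is reached, is at most $C(n\kappa d)^c$. Sum these bounds against $(5/8)^{d-1}$, and multiply by the expected number of trials, which is $4$, using Wald's identity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{path}]
The first part follows from \eqref{ar} and Theorem~\ref{main}. Under the further assumptions, the stationary law has characteristic exponent $\int_0^\infty\Psi_Z(F(s)^\top\theta)\,\dd s$ \cite{SY}. The series $\widetilde Z(t)$ converges almost surely, because $\|e^{-jA}\|$ decays geometrically and $j^{-1}\log(1+|Z^{(j)}(t)|)\to0$. It defines a L\'evy process with exponent $\sum_j\Psi_Z(F(j)^\top\theta)$, and this sum converges locally uniformly. Hence the stationary exponent equals $\int_0^1\Psi_{\widetilde Z}(F(s)^\top\theta)\,\dd s$. Apply Theorem~\ref{main} to $\widetilde Z$.
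\end{proof}

\begin{proof}[Proof of Theorem~\ref{neg}]
\textit{(i).} Take a unit vector $x_0$ with $x_0^\top A=0$. Then $x_0^\top Z^*=x_0^\top Z(1)$ for every $Z$. Put $x_d:=2^{-d}x_0$ and
\[
\nu_d:=nK_d\,\delta_{x_d},\qquad S_d:=nQ(x_d),\qquad d\ge1,
\]
where $\delta_x$ is the Dirac measure. By Proposition~\ref{ex}(i), this is a $(K,\kappa)$-layering of the L\'evy measure $\nu:=\sum_d\nu_d$. Let $Z$ have L\'evy measure $\nu$, mean zero and no Gaussian part.

Suppose an exact algorithm exists. Let $H_D$ be the event that it halts, queries only levels $d\le D$, and receives samples only from $\{x_1,\dots,x_D\}$. Since it halts almost surely on $Z$, we can fix $D$ with $\PP(H_D)>0$.

Let $Z'$ have mean zero, no Gaussian part, and the L\'evy measure obtained by replacing $\bar\nu_D$ with the multiple of $\delta_{x_{D+1}}$ that has the same second moment. The first $D$ cuts remain cuts, and Proposition~\ref{exist} extends them to a layering. At levels $d\le D$, (Q1) gives the same answers for $Z$ and $Z'$. Moreover, (Q2) and (Q3) return each of $x_1,\dots,x_D$ with the same probability for both.

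The output laws restricted to $H_D$ therefore coincide. So the laws of $x_0^\top Z(1)$ and $x_0^\top Z'(1)$ have a common nonzero component. The second law is discrete, since $Z'$ has finitely many jump sizes. The first has no atoms, since its L\'evy measure is infinite \cite[Theorem 27.4]{Sato}. This is a contradiction.

\textit{(ii).} The argument adapts the polynomial lower bound for Bernoulli factories of Keane and O'Brien \cite{KO}. Choose $x$ with $Ax\ne0$. Let $Z$ be compound Poisson with rate $b\ge0$ and equally likely jumps $\pm x$. The curve $F(\cdot)x$ is analytic and nonconstant, so $F(U)x$ has no atoms for uniform $U$. Hence $\PP(Z^*=0)=e^{-b}$.

For $b=0$, all evaluations are zero and an exact algorithm returns $0$. So there are $M,\tau<\infty$ such that, with probability at least $1/2$ over its internal randomness, it returns $0$ after at most $M$ evaluations at times up to $\tau$, provided that these are all zero. For general $b$ and $t\le\tau$,
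\[
\PP(Z(t)=0)=\frac1{2\pi}\int_{-\pi}^\pi e^{-bt(1-\cos u)}\dd u\ge c_0(1+b\tau)^{-1/2},
\]
where $c_0\in(0,1)$ is absolute. Fix the internal randomness. By independence of increments, the evaluations in question are all zero with probability at least $c_0^M(1+b\tau)^{-M/2}$. Thus $e^{-b}\ge\frac12c_0^M(1+b\tau)^{-M/2}$, which fails for large $b$.
\end{proof}

\subsection{Proofs for Section~\ref{examples}}

\begin{proof}[Proof of Proposition~\ref{ex}]
In both parts, (C3) holds by construction. If $S_d=0$, then $\bar\nu_d=0$, and (C1) and (C2) are trivial. So assume $S_d\ne0$.

\textit{(i).} We have $g_{S_d}(ux_0)\le u^2/a_d^2$, which gives (C1). For $|u|\ge a_d$, it also shows that the integrand in (C2) dominates $a_d^2Q(x_0)$. Multiplying by the mass $nK_d$ gives $K_dS_d$.

\textit{(ii).} Similarly, $g_{S_d}(\varrho(v)\omega)\le\varrho(v)^2/\varrho(v_d)^2$. This gives (C1), and shows that for $v\le v_d$ the integrand in (C2) dominates $\varrho(v_d)^2Q(\omega)$. The integral of this lower bound is $\kappa K_d\varrho(v_d)^2\bar Q=K_dS_d$.
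\end{proof}

\begin{proof}[Proof of Proposition~\ref{vg}]
The process $Z$ has finite variation, zero drift and L\'evy measure $\int_0^\infty N(g\mu,g\Sigma)\,ag^{-1}e^{-bg}\,\dd g$ \cite[Theorem 30.1]{Sato}. Put $b(u,v):=bv+\chi(v-u^2)/2$. On $(0,\infty)\times\R^n$, define
\begin{align*}
\Pi_{u,v}(\dd h,\dd x):={}&ah^{-1}e^{-b(u,v)h}\,N(uh\mu,h\Sigma)(\dd x)\,\dd h\\
={}&ah^{-1}\exp\big(u\mu^\top\Sigma^{-1}x-(b+\chi/2)vh\big)\,N(0,h\Sigma)(\dd x)\,\dd h.
\end{align*}
Let $U:=e^{\lambda s}$ with $s$ uniform on $[0,1]$, so that $\E U^j=\gamma_j$. The substitution $g=U^2h$ shows that the L\'evy measure of $Z^*$ is the $x$-marginal of $\E\Pi_{U,U^2}$. The drift of $Z^*$ is zero. Likewise, $\gamma_1\mu G+\sqrt G\,W$ has zero drift, and its L\'evy measure is the $x$-marginal of $\Pi_{\gamma_1,\gamma_2}$.

The exponent in the second formula for $\Pi_{u,v}$ is linear in $(u,v)$. Let $\tau$ be independent of $U$, with density $2(1-t)$ on $[0,1]$, and put
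\begin{gather*}
(u,v):=(1-\tau)(\gamma_1,\gamma_2)+\tau(U,U^2),\\
D:=(U-\gamma_1)\mu^\top\Sigma^{-1}x-(b+\chi/2)(U^2-\gamma_2)h.
\end{gather*}
For fixed $(h,x)$, we have $\E D=0$. Taylor's formula with integral remainder gives
\begin{equation}\label{gap}
\E\Pi_{U,U^2}-\Pi_{\gamma_1,\gamma_2}=\tfrac12\E[D^2\,\Pi_{u,v}]\ge0.
\end{equation}
By Frullani's integral, this measure has total mass
\[
a\int_0^\infty\big(\E e^{-bU^2h}-e^{-b^*h}\big)\frac{\dd h}h=a\,\E\log\frac{b^*}{bU^2}=a\Big(\log\frac{b^*}b-\lambda\Big).
\]
This proves the representation, with $J_l$ distributed as the normalised $x$-marginal of \eqref{gap}.

To sample $J_l$, write $x=uh\mu+\sqrt h\,C_\Sigma w$, where $C_\Sigma C_\Sigma^\top=\Sigma$. We need $(U,\tau,h,w)$ with density proportional to $h^{-1}D^2e^{-b(u,v)h}\varphi(w)$, relative to the law of $(U,\tau)$ and $\dd h\,\dd w$. By convexity, $v\ge u^2\ge1$, so $b(u,v)\ge b$. Also $D=\alpha_1h+\sqrt h\,\alpha_2^\top w$, where $|\alpha_1|\le e^{2\lambda}(b+3\chi/2)$ and $|\alpha_2|^2\le e^{2\lambda}\chi$. The Cauchy-Schwarz inequality bounds the unnormalised density by
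\[
\big(e^{4\lambda}(b+3\chi/2)^2+e^{2\lambda}\chi\big)\,(h+|w|^2)\,e^{-bh}\varphi(w).
\]
After normalisation, this envelope is a mixture of two laws, with weights in the ratio $1:nb$. In the first, $h$ is gamma with shape $2$ and rate $b$, and $w$ is standard normal. In the second, $h$ is exponential with rate $b$, and $w$ has uniform direction with $|w|^2$ chi-squared on $n+2$ degrees of freedom. Rejection from this envelope completes the proof.
\end{proof}

\end{document}
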